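\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A direct convergence proof for Deep Equilibrium Mirror Descent\\ in Poisson inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Equilibrium Mirror Descent (DEQ-MD) reconstructs an image from Poisson data by running projected Mirror Descent, with Burg's entropy, on a Kullback--Leibler fidelity plus a learned analytic regularizer. The main theorem of Daniele, Villa, Vaiter and Calatroni states that the iterates converge to a critical point. We give a direct proof, based on two estimates for a single step in logarithmic coordinates. It needs no Kurdyka--\L ojasiewicz theorem and no abstract convergence theorem for descent methods. Beyond calculus, it uses only curve selection and the power-law behavior of definable functions of one variable. If the iterates stay away from zero, convergence follows from the two estimates in a few lines. This is the only case covered by the original argument, which relies on a Lipschitz hypothesis that fails in general. An induction on dimension handles pixels that tend to zero and proves the theorem in full.
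\end{abstract}

\section{Introduction}

In photon-limited imaging, an unknown image $x\in\R^n_{\ge0}$ is observed through counts $y\sim\operatorname{Poiss}(Ax)$, where $A\in\R^{m\times n}_{\ge0}$ has no zero row \cite{Bertero}. Up to a constant, the negative log-likelihood is the Kullback--Leibler divergence
\begin{equation}\label{eq:KL}
\KL(y,Ax)=\sum_{j=1}^m \Big(y_j\log\frac{y_j}{(Ax)_j}+(Ax)_j-y_j\Big).
\end{equation}
Its gradient is not Lipschitz continuous, but it is smooth relative to Burg's entropy $h(x)=-\sum_i\log x_i$ \cite{BBT}. This makes Mirror Descent a natural solver. Hurault et al.\ \cite{Hurault} combined it with learned priors. Daniele, Villa, Vaiter and Calatroni \cite{DVVC} then used one Mirror Descent step as the layer of a Deep Equilibrium model, called DEQ-MD. The output of this model is the limit of the iterates, so the whole sequence has to converge. Their main result \cite[Proposition~4.5]{DVVC} asserts convergence to a critical point for every analytic regularizer.

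\medskip

The usual route to such results is the Kurdyka--\L ojasiewicz (K\L) framework \cite{Loj,ABS}, adapted to Bregman methods in \cite{BSTV}. The argument in \cite{DVVC} has three parts. It extends the K\L\ theorem of \cite{BDL} to non-closed domains, proves that the objective is subanalytic, and invokes a convergence theorem of \cite{Hurault} with seven hypotheses. The last of these, item (vii) in \cite[Appendix~B.3]{DVVC}, asks that $\nabla h$ be Lipschitz continuous on sublevel sets. It is not verified there, and it forces every pixel to stay away from zero. Example~\ref{ex:boundary} shows that it can fail with two pixels and a linear regularizer.

The boundary has since been studied by Chen and So \cite{CS} and by Chen, Fan and So \cite{CFS} through a scaled K\L\ property. They establish this property for kernels with closed domain, such as Shannon's entropy, and show that it fails for Burg's entropy \cite[Proposition~4 and Example~2]{CFS}. We know of no earlier proof of the statement of \cite{DVVC} that allows limits on the boundary.

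In the coordinates $w=-\log x$, which flatten the Hessian metric of $h$ (see, e.g., \cite[Section~3.1]{CFS}), the boundary lies at infinity. The question then resembles Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. We borrow their idea of a control function: divide the energy by its leading power, subtract the limit of the quotient, and add a small power to absorb errors. Do, Jentzen and Kuckuck \cite{DJK1,DJK2} recently obtained much stronger results on unbounded gradient flows. These concern continuous time and are not used here.

\paragraph{Contribution}
We prove the convergence theorem of \cite{DVVC} without any of the three parts above. Section~\ref{sec:md} recalls the scheme and its descent inequality. Section~\ref{sec:conv} rewrites one step in logarithmic coordinates (Lemma~\ref{lem:base}). In the case covered by the original argument, convergence follows at once (Corollary~\ref{cor:interior}). The general case takes one more result, Proposition~\ref{prop:reduce}, which removes the directions of escape to infinity one at a time. The full theorem is Proposition~\ref{prop:main}, and Section~\ref{sec:concl} concludes.

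The only external results used are the standard facts in Theorem~\ref{thm:omin} of Appendix~\ref{app:omin}, none of which concerns gradients or algorithms. The two longer proofs are in Appendix~\ref{app:proofs}.

\section{Deep Equilibrium Mirror Descent (DEQ-MD)}\label{sec:md}

Products, quotients and functions of vectors are taken componentwise. We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_n$ for the standard basis. Fix $y\in\R^m_{\ge0}$, $a>0$ and a real analytic function $R_\theta:\R^n\to\R$. As usual, a term of \eqref{eq:KL} with $y_j=0$ is read as $(Ax)_j$. Then
\[
F:=\KL(y,A\,\cdot)+R_\theta\quad\text{is analytic on}\quad
\Omega:=\{x\in\R^n:(Ax)_j>0\text{ whenever }y_j>0\}\supset\R^n_{>0}.
\]
The objective is $\Psi:=F+\iota_{[0,a]^n}$, with value $+\infty$ outside $\Omega$. A point $x\in\Omega\cap[0,a]^n$ is critical, that is $0\in\partial\Psi(x)$, exactly when, for every $i$,
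\begin{equation}\label{eq:crit}
\partial_iF(x)>0\ \Rightarrow\ x_i=0,\qquad\qquad \partial_iF(x)<0\ \Rightarrow\ x_i=a.
\end{equation}
Throughout, we assume that $L>0$ and $\tau$ satisfy
\begin{equation}\label{eq:nolip}\tag{NoLip}
Lh-F\text{ is convex on }(0,a]^n,\qquad 0<\tau<1/L.
\end{equation}
This holds in particular if $Lh-F$ is convex on $\R^n_{>0}$ and $0<\tau<1/L$, as in \cite{DVVC}. Let $D_h(x,\xi)=h(x)-h(\xi)-\ip{\nabla h(\xi)}{x-\xi}$, with $h=+\infty$ outside $\R^n_{>0}$. Starting from $x^0\in\R^n_{>0}$, the iteration is
\begin{equation}\label{eq:md}\tag{DEQ-MD}
x^{k+1}=T(x^k),\qquad T(\xi):=\operatorname*{argmin}_{x\in[0,a]^n}\ \ip{\nabla F(\xi)}{x-\xi}+\frac1\tau D_h(x,\xi).
\end{equation}

The next lemma is the descent inequality of \cite{BBT,BSTV}, with the multiplier of the constraint retained.

\begin{lemma}[One step]\label{lem:step}
For $\xi\in\R^n_{>0}$, the minimizer $\xi^+=T(\xi)$ is unique, lies in $(0,a]^n$, and is given by
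\begin{equation}\label{eq:update}
1/\xi_i^+=\max\{1/a,\ 1/\xi_i+\tau\partial_iF(\xi)\}.
\end{equation}
For $\xi\in(0,a]^n$, put
\[
d=\log\frac{\xi}{\xi^+},\quad \Delta=F(\xi)-F(\xi^+),\quad \nu=\frac1{\xi^+}-\frac1\xi-\tau\nabla F(\xi),\quad N=\sum_i\nu_i(a-\xi_i).
\]
Then $\nu\ge0$, $N\ge0$, and
\begin{equation}\label{eq:descent}
\tau\ip{\nabla F(\xi)}{\xi-\xi^+}\ge|d|^2,\qquad \tau\Delta\ge(1-\tau L)|d|^2+N.
\end{equation}
\end{lemma}

\begin{proof}
The $i$-th coordinate minimizes the strictly convex function $t\mapsto(1/\xi_i+\tau\partial_iF(\xi))t-\log t$ on $(0,a]$, which gives \eqref{eq:update}. Hence $\nu\ge0$, and $\nu_i=0$ unless $\xi_i^+=a$. It follows that $\tau\ip{\nabla F(\xi)}{\xi-\xi^+}=B+N$, where
\[
B=D_h(\xi^+,\xi)+D_h(\xi,\xi^+)=\sum_i(e^{d_i}+e^{-d_i}-2)\ge|d|^2.
\]
By \eqref{eq:nolip}, $\tau\Delta\ge B+N-\tau LD_h(\xi^+,\xi)\ge(1-\tau L)B+N$.
\end{proof}

\begin{remark}[Closed form]\label{rem:closed}
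Formula \eqref{eq:update} is the closed form of \cite{DVVC},
\begin{equation}\label{eq:closed}
T(\xi)=\Pi_{[0,a]^n}\Big(\frac{\xi}{1+\tau\xi\nabla F(\xi)}\Big),
\end{equation}
provided that a quotient with non-positive denominator is read as $+\infty$. The denominators are all positive exactly when $\nabla h^*(\nabla h(\xi)-\tau\nabla F(\xi))$ is defined, and this vector is then the quotient in \eqref{eq:closed}. The convention cannot be dropped. For $m=n=A=y=a=L=\xi=1$, $R_\theta(x)=-4x$ and $\tau=1/2$, the denominator is $-1$ and the minimizer is $1$.
\end{remark}

\section{Convergence theory}\label{sec:conv}

We first show why a complete proof has to deal with the boundary.

\begin{example}[A limit on the boundary]\label{ex:boundary}
Take $A=(1\ \ 1)$, $y=1$, $a=2$ and $R_\theta(x)=x_2$. Then $F(x)=x_1+2x_2-\log(x_1+x_2)-1$ is convex, and the only critical point of $\Psi$ is $(1,0)$. Any positive sequence converging to it has $|\nabla h(x^k)|\to\infty$ and
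\[
\operatorname{dist}(0,\partial\Psi(x^k))\to|\nabla F(1,0)|=1.
\]
So the Lipschitz hypothesis fails. The relative error condition $\operatorname{dist}(0,\partial\Psi(x^{k+1}))\le C|x^{k+1}-x^k|$ of \cite{ABS,BSTV} fails as well.
\end{example}

\subsection{The iteration in logarithmic coordinates}\label{sec:log}

By Lemma~\ref{lem:step}, $F(x^k)$ is non-increasing for $k\ge1$. The terms of \eqref{eq:KL} are non-negative and $R_\theta$ is bounded on the cube. Hence, for some $c_0>0$, these iterates lie in the compact polytope
\[
\mathcal K=\{x\in[0,a]^n:(Ax)_j\ge c_0\text{ whenever }y_j>0\}\subset\Omega,
\]
and $F(x^k)$ has a finite limit $F_*$. If $F(x^{k+1})=F(x^k)$ for some $k\ge1$, the sequence is eventually constant by \eqref{eq:descent}. \emph{In this subsection and in Appendix~\ref{app:proofs} we exclude that case.}

We describe a position between two iterates by a pair $(\xi,s)$, where $s$ is the fraction of the step from $\xi$ to $\xi^+$. Let
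\[
S_0=\{(\xi,s):\ \xi\in\mathcal K\cap\R^n_{>0},\ \ \xi^+\in\mathcal K,\ \ \Delta>0,\ \ 0\le s\le1\}.
\]
With $\Xi=\operatorname{diag}(\xi)$, define the following functions on $S_0$:
\[
x=\xi e^{-sd}\in(0,a]^n,\qquad w=-\log x,\qquad M=I-\tfrac\tau2\,\Xi\,\nabla^2F(\xi)\,\Xi.
\]
Since $\Delta$ is bounded on $S_0$, so is $d$, by \eqref{eq:descent}. Therefore $S_0$, $d$, $x$ and $M$ are \emph{definable} in the sense of Appendix~\ref{app:omin}. Since $\nabla^2h(\xi)=\Xi^{-2}$ and $\xi_i/x_i$ is bounded, we have
\begin{equation}\label{eq:M}
M\succeq\mu I\quad\text{with}\quad\mu:=1-\tfrac{\tau L}{2}>\tfrac12,\qquad\qquad |Me_i-e_i|\le Cx_i.
\end{equation}
Here and below, $C$ denotes constants that do not depend on the point.

We evaluate functions on $S_0$ along two kinds of curves.
\begin{itemize}
\item The \emph{path} is $t\mapsto(x^k,t-k)$, where $k=\lfloor t\rfloor\ge1$. Along it, $w$ is the piecewise linear interpolation of $-\log x^k$. A dot denotes $d/dt$.
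\item Given a definable set $S\subset S_0$ and a definable $g:S\to(0,1)$, an \emph{arc} is a definable curve $r\mapsto\gamma(r)\in S$ along which $g\to0$ as $r\to\infty$. On an arc we write $\D=r\,d/dr$. The symbols $O$ and $o$ refer to $r\to\infty$, with constants that may depend on the arc.
\end{itemize}
Arcs need not follow the algorithm. They are useful because definable functions behave like powers of $r$ on them, and because an estimate valid on every arc yields a uniform one (Lemma~\ref{lem:arcs}).

\begin{definition}[Admissible subspace]\label{def:adm}
Let $E\subset\R^n$ be a linear subspace with orthogonal projector $P$. We call $E$ \emph{admissible} if there are $\epsilon>0$, a definable set $S\subset S_0$ containing a tail of the path, and definable maps $g:S\to(0,1)$, $v:S\to E$, $\kappa:S\to[0,\infty)$ such that, with $\sigma=-\log g$:
\begin{itemize}
\item[(A1)] on that tail, $\sigma$ is continuous and piecewise $C^1$, $\dot\sigma>0$, $\sigma\to\infty$, and $P\dot w=\dot\sigma v$;
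\item[(A2)] on every arc, $\ip{v}{\D w}=\kappa\,\D\sigma+O(g^\epsilon)$;
\item[(A3)] on every arc, $\ip{Mv}{v}\le\kappa+o(1+|v|)$;
\item[(A4)] $x_i\le g^\epsilon$ on $S$ for every $i$ with $e_i\notin E$.
\end{itemize}
\end{definition}

Thus $g$ is an energy and $v$ is the velocity of $Pw$ in the time $\sigma$. Condition (A2) says that $v$ points along the gradient of $\sigma$, and (A3) is a descent inequality. All four conditions persist if we \emph{shrink} $S$, by which we mean imposing a further definable condition that holds on a tail of the path.

\begin{lemma}[Two estimates for one step]\label{lem:base}
The space $\R^n$ is admissible, with
\[
g=F(\xi)-F_*-s\Delta,\qquad v=\frac{g\,d}{\Delta},\qquad\kappa=\frac{\tau g^2}{\Delta}.
\]
\end{lemma}

\begin{proof}
This follows from the chain rule and Taylor's formula; see Appendix~\ref{app:base}.
\end{proof}

This already settles the case treated in \cite{DVVC}. The corollary is not needed later.

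\begin{corollary}[Iterates away from zero]\label{cor:interior}
If $\inf_{k,i}x_i^k>0$, then $(x^k)$ converges.
\end{corollary}

\begin{proof}
Shrink $S$ so that $w$ is bounded on it. On every arc, $\D w\to0$ by \eqref{eq:rules}. Then (A2) gives $\kappa=o(1+|v|)$, and (A3) with \eqref{eq:M} gives $v\to0$. By Lemma~\ref{lem:arcs}, $|dw/d\sigma|=|v|\le e^{-\eta\sigma}$ on a tail of the path for some $\eta>0$. Hence $w$ converges.
\end{proof}

In general $w$ escapes to infinity. It does so in a definite direction, which can be projected away.

\begin{proposition}[Removing one direction]\label{prop:reduce}
If $E$ is admissible, then either $Pw$ converges along the path, or some hyperplane of $E$ is admissible.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:reduce}.
\end{proof}

\subsection{Convergence of the DEQ-MD iterates}

\begin{proposition}[Convergence of DEQ-MD]\label{prop:main}
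Let $R_\theta:\R^n\to\R$ be real analytic, let $a>0$, and assume \eqref{eq:nolip}. For every $x^0\in\R^n_{>0}$, the sequence \eqref{eq:md} is well defined, is given by \eqref{eq:closed} as read in Remark~\ref{rem:closed}, and converges to a critical point $x^\infty$ of $\Psi$.
\end{proposition}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:step}. Suppose that the sequence is not eventually constant. By Lemma~\ref{lem:base}, we can choose an admissible subspace $E$ of least dimension. By Proposition~\ref{prop:reduce}, $Pw$ converges along the path. If $e_i\in E$, then $w_i=(Pw)_i$, so $x_i^k$ converges. If $e_i\notin E$, then $x_i^k\to0$ by (A4).

In all cases, therefore, $x^k\to x^\infty\in\mathcal K$ and $\nabla F(x^k)\to\nabla F(x^\infty)$. If $\partial_iF(x^\infty)>0$, then by \eqref{eq:update} the number $1/x_i^k$ eventually increases by at least a fixed positive amount at each step, so $x_i^\infty=0$. If $\partial_iF(x^\infty)<0$ and $x_i^\infty<a$, it eventually decreases by at least a fixed positive amount at each step, which contradicts its positivity. This proves \eqref{eq:crit}.
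\end{proof}

\begin{remark}[The limit is an equilibrium]
The formula $T_i(x)=ax_i/\max\{x_i,\,a(1+\tau x_i\partial_iF(x))\}$ extends $T$ continuously to $\Omega\cap[0,a]^n$. Hence $T(x^\infty)=x^\infty$, even if $x^\infty$ has zero entries.
\end{remark}

\section{Conclusions and Outlook}\label{sec:concl}

The convergence of DEQ-MD follows from two estimates for one step and an induction on dimension. The non-closed domain of the Kullback--Leibler term needs no special treatment, because the iterates stay in a compact set near which $F$ is analytic. The difficulty comes from pixels that tend to zero, and Proposition~\ref{prop:reduce} resolves it.

That proposition uses the bound $\tau L<1$ through the inequality $\mu>1/2$. The backtracking rule of \cite{DVVC} may accept larger steps, and we make no claim about that variant.

\appendix

\section{Definitions and results in o-minimal geometry}\label{app:omin}

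\begin{definition}[Definable sets and maps]
The \emph{definable} sets form the smallest family of subsets of Euclidean spaces that is closed under finite unions, complements, products and coordinate projections, and that contains:
\begin{itemize}
\item the semialgebraic sets;
\item the graphs of the powers $t\mapsto t^\ell$ on $(0,\infty)$, for $\ell\in\R$;
\item the graphs $\{(x,f(x)):x\in Q\}$, where $Q$ is a compact box and $f$ is analytic near $Q$.
\end{itemize}
A map is definable if its graph is. This is the structure $\R_{\mathrm{an}}^{\R}$.
\end{definition}

Algebraic operations, composition, differentiation and suprema over definable families preserve definability. The functions $\exp$ and $\log$ are definable on compact intervals of their domains. Covering $\mathcal K$ by finitely many boxes in $\Omega$ shows that $F$, $\nabla F$ and $\nabla^2F$ are definable on $\mathcal K$. The functions $w$ and $\sigma$ need not be definable, but they are logarithms of definable functions.

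\begin{theorem}[{\cite{Miller1,Miller2}; \cite[Chapters 3, 6 and 7]{vdD}}]\label{thm:omin}
The structure $\R_{\mathrm{an}}^{\R}$ is o-minimal and polynomially bounded. In particular:
\begin{itemize}
\item[(i)] Every definable subset of $\R$ is a finite union of points and intervals.
\item[(ii)] If a definable set $Z\subset(r_0,\infty)\times\R^j$ has a non-empty fiber over every $r>r_0$, then it contains the graph of a definable map $(r_0,\infty)\to\R^j$.
\item[(iii)] A definable function $f:(r_0,\infty)\to\R$ is eventually $C^1$. Either it is eventually zero, or $f(r)/r^\ell$ has a finite non-zero limit as $r\to\infty$ for some $\ell\in\R$.
\end{itemize}
\end{theorem}

In the second case of (iii), $\D f/f=rf'/f$ is definable, so it has a limit in $[-\infty,\infty]$. By l'H\^opital's rule, this limit equals $\lim\log|f|/\log r=\ell$. Hence, for definable $f$,
\begin{equation}\label{eq:rules}
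\D f=O(|f|),\qquad\text{and, if $f>0$:}\quad \D\log f\to0\iff\log f=O(1).
\end{equation}
Moreover, if $f>0$ and $\log f$ is not $O(1)$, then $|\log f|\to\infty$. In particular, \emph{on every arc, $\D w=O(1)$ and $\D\sigma$ has a finite positive limit.}

The following standard consequence turns estimates on arcs into uniform ones.

\begin{lemma}[From arcs to uniform bounds]\label{lem:arcs}
Let $g:S\to(0,1)$ and $\varphi:S\to[0,\infty)$ be definable, with $\inf g=0$. If $\varphi=O(1)$ on every arc, then $\varphi$ is bounded on $\{g<\eta\}$ for all small $\eta>0$. If $\varphi\to0$ on every arc, then $\varphi\le g^\eta$ on $\{g<\eta\}$ for all small $\eta>0$.
\end{lemma}

\begin{proof}
By (i), the level set $\{g=1/r\}$ is non-empty for large $r$. Let $\psi(r)$ be the supremum of $\min\{\varphi,r\}$ over it. By (ii), there is an arc with $g(\gamma(r))=1/r$ and $\varphi(\gamma(r))\ge\psi(r)/2$. In the first case, $\psi=O(1)$. In the second, $\psi\to0$, so by (iii) $\psi(r)\le r^{-\eta}$ for some $\eta>0$ and all large $r$. In both cases $\psi(r)<r$ eventually, so $\varphi\le\psi(1/g)$ wherever $g$ is small.
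\end{proof}

\section{Proofs of Section~\ref{sec:conv}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:base}}\label{app:base}

Take $S=S_0\cap\{0<g<1\}$ and $\epsilon=1$. Along the path, $g$ interpolates $F(x^k)-F_*$ linearly, so $\dot\sigma=\Delta/g$, while $\dot w=d$. This gives (A1), and (A4) is vacuous.

\paragraph{Condition (A2).}
On an arc, the chain rule and the definition of $\nu$ give
\[
\tau\,\D F(\xi)=\sum_i(e^{d_i}-1)\,\D\log\xi_i+\sum_i\nu_i\,\D(a-\xi_i).
\]
By \eqref{eq:rules}, the last sum is $O(N)$, and
\[
\D\log\xi=\D(sd-w)=-\D w+O(|d|),\qquad \D F(\xi)=\D(g+s\Delta)=-g\,\D\sigma+O(\Delta).
\]
Also $e^{d_i}-1=d_i+O(|d|^2)$, and $|d|^2+N\le C\Delta$ by \eqref{eq:descent}. Therefore
\[
\ip{d}{\D w}=\tau g\,\D\sigma+O(\Delta).
\]
Multiplying by $g/\Delta$ gives (A2).

\paragraph{Condition (A3).}
We have $|\xi^+-\xi+\Xi d|\le C|d|^2$. Taylor's formula on the convex set $\mathcal K$ and the first inequality in \eqref{eq:descent} yield
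\[
\tau\Delta\ge|d|^2-\tfrac\tau2\ip{\nabla^2F(\xi)\,\Xi d}{\Xi d}-C|d|^3=\ip{Md}{d}-C|d|^3.
\]
Multiplying by $g^2/\Delta^2$ and using $|d|^2\le C\Delta$, we get $\ip{Mv}{v}\le\kappa+Cg|v|$. \qed

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}

On every arc, (A2) gives $\kappa=O(1+|v|)$, so $v=O(1)$ by (A3) and \eqref{eq:M}. By Lemma~\ref{lem:arcs}, we may shrink $S$ so that $v$ is bounded on it. By (A1), the vector
\[
p:=Pw/\sigma
\]
is then bounded on a tail of the path. Let $q\in E$ be a cluster point of $p$, as $t\to\infty$, \emph{of least norm}. If $q\ne0$, replace $(g,v,\kappa,\epsilon)$ by $(g^{|q|},v/|q|,\kappa/|q|^2,\epsilon/|q|)$. This preserves (A1)--(A4) and divides $p$ by $|q|$. We may thus assume that $q=0$ or $|q|=1$. Put
\[
\alpha=\ip{v}{q},\qquad Y=Pw-\sigma q=\sigma(p-q).
\]

\paragraph{1. An estimate near $q$.}
Consider
\[
\varphi=|\kappa-\alpha|+|Mq-q|+\max\{0,\ip{Mv}{v}-\kappa\},\qquad b=e^{-\|Y\|_\infty}=g^{\|p-q\|_\infty}.
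\]
Both functions are definable, because each $e^{Y_i}$ is a product of real powers of $x_1,\dots,x_n$ and $g$.

We claim that $\min\{\varphi,b\}\to0$ on every arc. If $b\not\to0$, then $Y=O(1)$ and $\D Y\to0$ by \eqref{eq:rules}. Since $v\in E$, we have $\ip{v}{\D w}=\ip{v}{\D Y}+\alpha\,\D\sigma$, so (A2) gives $\kappa-\alpha\to0$. Next, $x_i\to0$ whenever $q_i\ne0$. For $e_i\notin E$ this follows from (A4). For $e_i\in E$ it holds because $w_i=\sigma q_i+O(1)$ and $w_i\ge-\log a$. Hence $Mq-q\to0$ by \eqref{eq:M}. The last term of $\varphi$ tends to zero by (A3), which proves the claim.

By Lemma~\ref{lem:arcs}, after shrinking $S$ we have $\min\{\varphi,b\}\le g^\eta$ on $S$ for some $0<\eta\le\min\{\epsilon,1\}$. If $|p-q|<\eta$, then $b>g^\eta$. Thus
\begin{equation}\label{eq:phi}
\varphi\le g^\eta\qquad\text{wherever }|p-q|<\eta.
\end{equation}
At these points, expanding $\ip{M(v-q)}{v-q}$ and using \eqref{eq:M} gives
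\begin{equation}\label{eq:ball}
\mu|v-q|^2\le\kappa-2\alpha+|q|^2+Cg^\eta\le-\ip{q}{v-q}+C'g^\eta.
\end{equation}

\paragraph{2. Along the path, $p\to q$.}
Use $\sigma$ as time, so that $dY/d\sigma=v-q$. Suppose that $\limsup|p-q|>\rho$ for some $\rho\in(0,\eta)$. Choose times $\sigma_j\to\infty$ with $p(\sigma_j)\to q$ and $|p(\sigma_j)-q|<\rho$. Let $\sigma_j'$ be the first later time at which $|p-q|=\rho$. Along a subsequence, $p(\sigma_j')\to q+\omega$ with $|\omega|=\rho$. Then
\[
\omega_j:=\frac1{\sigma_j'}\int_{\sigma_j}^{\sigma_j'}(v-q)\,d\sigma
=\big(p(\sigma_j')-q\big)-\frac{\sigma_j}{\sigma_j'}\big(p(\sigma_j)-q\big)\longrightarrow\omega.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:ball},
\[
\mu|\omega_j|^2\le\frac{\mu}{\sigma_j'}\int_{\sigma_j}^{\sigma_j'}|v-q|^2\,d\sigma\le-\ip{q}{\omega_j}+\frac{C'}{\eta\,\sigma_j'}.
\]
Hence $\ip{q}{\omega}\le-\mu\rho^2$. Since $\mu>1/2$, we obtain
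\[
|q+\omega|^2\le|q|^2+(1-2\mu)\rho^2<|q|^2.
\]
This contradicts the choice of $q$.

We may now shrink $S$ so that \eqref{eq:phi} and \eqref{eq:ball} hold on all of it. If $q=0$, then \eqref{eq:ball} gives $|v|\le Ce^{-\eta\sigma/2}$, so $Pw$ converges and we are done. From now on $|q|=1$, and we show that $\tilde E=E\cap q^\perp$ is admissible.

\paragraph{3. The new energy.}
Let $\delta=\eta/3$ and put
\[
u=v-\alpha q\in\tilde E,\qquad \beta=1-\alpha+2g^\delta,\qquad H=\sigma-\ip{q}{w}-\tfrac2\delta\,g^\delta.
\]
By \eqref{eq:phi}, $\ip{Mu}{u}\le\kappa-\alpha^2+Cg^\eta$ and $|\alpha^2-\kappa\alpha|\le Cg^\eta$. Shrink $S$ so that $C'g^\eta\le g^\delta$. Using also \eqref{eq:ball} and $\kappa\ge0$, we get
\begin{equation}\label{eq:beta}
\beta\ge\mu|v-q|^2+g^\delta,\qquad \ip{Mu}{u}\le\kappa\beta+Cg^{3\delta}.
\end{equation}
Along the path, $dH/d\sigma=\beta>0$. So the definable function
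\[
e^{-H}=g\,\exp(2g^\delta/\delta)\prod_ix_i^{-q_i}
\]
decreases strictly along the path to a limit $c\ge0$. Define $\tilde g=e^{-H}-c$. This is the analogue of the control function of \cite{KMP}.

On a tail of the path we have $\tilde g\ge g$. If $c=0$, this holds because $H/\sigma\to1-|q|^2=0$. If $c>0$, it holds because
\[
\tilde g=\int_\sigma^\infty e^{-H}\beta\,d\sigma'\ge c\int_\sigma^\infty e^{-\delta\sigma'}d\sigma'=\frac c\delta\,g^\delta
\]
and $\delta<1$. Shrink $S$ so that $g\le\tilde g<1$ on it. Every arc for $\tilde g$ is then an arc for $g$. Finally, set
\[
\tilde\sigma=-\log\tilde g,\qquad\lambda=\frac{\tilde g}{\tilde g+c}\in(0,1],\qquad
\tilde v=\frac\lambda\beta\,u,\qquad\tilde\kappa=\frac{\lambda^2}{\beta}\,\kappa.
\]
Note that $dH=\lambda\,d\tilde\sigma$, both along the path and along arcs.

\paragraph{4. The data $(\tilde g,\tilde v,\tilde\kappa)$ satisfy (A1)--(A4) on $\tilde E$.}\leavevmode

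\smallskip
\noindent\emph{(A1).} Along the path, $\tilde\sigma\to\infty$ and $d\tilde\sigma/d\sigma=\beta/\lambda>0$. The projection of $\dot w$ on $\tilde E$ is $\dot\sigma u=\dot{\tilde\sigma}\tilde v$.

\smallskip
\noindent\emph{(A2).} Take an arc for $\tilde g$. By (A2) for $E$, \eqref{eq:phi} and $\D g^\delta=O(g^\delta)$,
\begin{equation}\label{eq:new}
\ip{u}{\D w}=\kappa\,\D\sigma-\alpha\ip{q}{\D w}+O(g^\epsilon)=\kappa\,\D H+O(g^\delta)=\kappa\lambda\,\D\tilde\sigma+O(g^\delta).
\end{equation}
Multiplying by $\lambda/\beta$ gives
\[
\ip{\tilde v}{\D w}=\tilde\kappa\,\D\tilde\sigma+O(\lambda g^\delta/\beta).
\]
If $c>0$, then $\lambda g^\delta/\beta\le\lambda\le\tilde g/c$ by \eqref{eq:beta}. If $c=0$, then $\lambda=1$, and the limit of $\beta$ on the arc is positive. Indeed, $\beta\to0$ would give $v\to q$ by \eqref{eq:beta}, hence $u\to0$ and $\kappa\to1$. Then \eqref{eq:new} would give $\D\tilde\sigma\to0$, which is impossible on an arc for $\tilde g$. In both cases the error is $O(\tilde g^{\delta})$.

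\smallskip
\noindent\emph{(A3).} By \eqref{eq:beta}, $\ip{M\tilde v}{\tilde v}\le\tilde\kappa+Cg^{3\delta}/\beta^2\le\tilde\kappa+Cg^\delta$.

\smallskip
\noindent\emph{(A4).} Let $e_i\notin\tilde E$. If $e_i\notin E$, then $x_i\le g^\epsilon\le\tilde g^\epsilon$. Otherwise $e_i\in E$ and $q_i\ne0$. Along the path, $w_i/\sigma\to q_i$ and $w_i\ge-\log a$, so $q_i>0$. We may therefore shrink $S$ so that $x_i\le g^{q_i/2}\le\tilde g^{q_i/2}$.

\smallskip
Thus $\tilde E$ is admissible, with exponent equal to the least of $\delta$, $\epsilon$ and these numbers $q_i/2$. \qed

\end{document}
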